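# A RANDOMIZED INFEASIBLE PIVOTING METHOD WITH $O(n)$ EXPECTED PIVOTS PER DIGIT FOR LINEAR OPTIMIZATION AND MONOTONE COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Newton steps in the $O(n)$ infeasible interior-point method of Roos can be replaced by simplex pivots without increasing the order of the number of iterations. We add random linear inequalities, drawn independently of the data, to the perturbed problems, and apply Lemke's rule to the resulting extended polyhedron. The method applies to every solvable linear, convex quadratic or monotone linear complementarity problem. If the starting point dominates a solution, then the residuals and the gap are reduced by a factor $4^K$ in at most $8n(K+1)$ expected pivots. Each pivot takes $O(n^2)$ exact arithmetic operations. For large $K$ and $n\ge 3+\log_2K$, no data-independent choice of such inequalities improves the worst case over monotone problems by more than a factor $O(\log^2K)$. For $P_*(\kappa)$ problems with a feasible central starting point the bound is $8nK\sqrt{1+4\kappa}$.

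**Keywords:** linear optimization, complementarity problem, infeasible method, Lemke's method, pivot, polynomial complexity

**1. Introduction.** Pivoting methods have cheap iterations and are observed to need a number of them that is about linear in the dimension. In the worst case, however, Lemke's method [14] needs exponentially many [16]. Interior-point methods (IPMs) have polynomial bounds, but each iteration solves a new linear system. The infeasible IPM of Roos [18] is among the simplest. It follows the central paths of a family of perturbed problems, takes one full Newton step per iteration, and reduces the residuals by a factor $R$ in at most $8n\log R$ iterations. Its bound is thus of the order that one hopes to prove for a pivoting method.

In this paper we prove such a bound for a pivoting method. We keep the starting point and the perturbed problems of [18], and replace each hyperbola $x_is_i=\mu$ by a polygon of random tangents. The homotopy path then becomes a monotone edge path of one polyhedron. Lemke's rule follows it exactly, using only ratio tests. The expected number of pivots per digit is $O(n)$, where the expectation is over the tangents and the data are arbitrary. We also show that the product of dimension and digits in this bound is nearly unavoidable for methods of this form.

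The closest published result is the randomized polynomial simplex algorithm of Kelner and Spielman [10]. It reduces linear optimization (LO) to a boundedness problem and alternates shadow-vertex runs with rescalings. Average-case [1], smoothed [19] and by-the-book [2] analyses need random data or scaling assumptions, and their bounds are superlinear. Extensions of linear diameter exist [8], but they depend on the data, and the known way to obtain a short simplex path on them uses another LO algorithm [3]. We know of no earlier worst-case bound that is linear in $n$ per digit for a method whose pivots are chosen by ratio tests alone. As in [8, 10], our pivots do not take place in the original feasible region.

Several ingredients are classical. Complementary pivoting with groups of inequalities is due to Cottle and Dantzig [5], and tracing piecewise linear monotone systems goes back to Katzenelson [9]. IPMs with partial updating need $O(n)$ rank-one corrections per digit [6, 12, 20], although their iterates do not form an edge path. The analysis rests on Lemma A.2 in the Appendix, which converts the number of pivots into the length of the path. Its moment estimate uses the sampling argument of Clarkson and Shor [4].

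We treat all problem classes in the form

$$(C)\qquad Ax=b,\quad A^Ty+s-Mx=c,\quad x\ge0,\quad s\ge0,\quad xs=0,$$

where $M\in\mathbf R^{n\times n}$ and $A\in\mathbf R^{m\times n}$ has rank $m$. For $M=0$ these are the optimality conditions of LO. A symmetric positive semidefinite $M$ gives convex quadratic optimization, and $m=0$ gives the linear complementarity problem. Products and quotients of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the 2-norm.

Section 2 describes the method and shows that it is well defined. Section 3 bounds the number of pivots; the main result is Theorem 3.3. Section 4 gives the lower bound, and Section 5 discusses the scope of the results.

**2. Infeasible pivoting method.** The method starts at $(x,y,s)=\zeta(e,0,e)$, where $\zeta>0$. We work under one of two assumptions.

* **(M)** $u^TMu\ge0$ for all $u$, and (C) has a solution $(x^*,y^*,s^*)$. In this case we put $S:=\|x^*+s^*\|_1/\zeta$.
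* **(S)** $m=0$, the starting point satisfies $s-Mx=c$, and $M$ is a $P_*(\kappa)$ matrix [11]. That is, $u^TMu\ge-4\kappa\sum_i\max(0,u_i(Mu)_i)$ for all $u$.

The assumption $\|x^*+s^*\|_\infty\le\zeta$ of [18] gives $S\le n$. Any point of the central path of a $P_*(\kappa)$ problem can be brought to the form in (S) by a diagonal scaling, which preserves $\kappa$. After dividing $b$ and $c$ by $\zeta$, we assume until Section 3.3 that $\zeta=1$.

**2.1. The perturbed problems.** Let $r_b^0=b-Ae$ and $r_c^0=c-e+Me$ be the initial residuals. For $0<\nu\le1$ consider the equations

$$Ax=b-\nu r_b^0,\qquad A^Ty+s-Mx=c-\nu r_c^0. \tag{2.1}$$

For two solutions with the same $\nu$, the difference of the pairs $(x,s)$ lies in

$$\mathcal N:=\{(u,v):Au=0,\ v-Mu\in\operatorname{range}(A^T)\}.$$

Under (M) we have $u^Tv\ge0$ on $\mathcal N$. Under either assumption,

$$(u,v)\in\mathcal N,\quad uv\le0\quad\Longrightarrow\quad uv=0. \tag{2.2}$$

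The following estimates are standard; compare [18, Section 3.4] and [11].

LEMMA 2.1. *Let $x,s\ge0$ satisfy (2.1). Under (M), $e^T(x+s)\le x^Ts/\nu+(1-\nu)S+\nu n$. Under (S), $e^T(x+s)\le(1+4\kappa)(x^Ts+n)$.*

*Proof.* Under (M), the vectors $\bar x=(1-\nu)x^*+\nu e$ and $\bar s=(1-\nu)s^*+\nu e$ also satisfy (2.1). Hence $(x-\bar x)^T(s-\bar s)\ge0$, which gives

$$\nu e^T(x+s)\le x^T\bar s+s^T\bar x\le x^Ts+\bar x^T\bar s=x^Ts+\nu(1-\nu)S+\nu^2n.$$

Under (S), apply the $P_*(\kappa)$ inequality to $u=x-e$ and use $(x_i-1)(s_i-1)\le x_is_i+1$. $\square$

**2.2. The polygonal central path.** Write $\mu=\eta^2$. The path in [18] is given by (2.1), $xs=\eta^2e$ and $\nu=\eta^2$. We replace the last two conditions by $n+1$ *groups* of linear inequalities:

$$\frac{\nu}{t}+t\ge2\eta\quad(t\in T_0),\qquad\qquad \frac{x_i}{t}+ts_i\ge2\eta\quad(t\in T_i,\ 1\le i\le n). \tag{2.3}$$

Here $T_0=\{1,\frac12,\frac14,\dots\}$ and

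$$T_i=\{1\}\cup\exp(\Pi_i),\qquad1\le i\le n,$$

where $\Pi_1,\dots,\Pi_n$ are independent Poisson processes of intensity 3 on $\mathbf R$. Thus each $T_i$ is generated from 1 in both directions, and the ratio of an element to the next larger one is the maximum of three independent uniform numbers in $(0,1)$. Elements are generated only when needed.

Let $\mathcal Q$ be the set of all $(x,y,s,\nu,\eta)$ with $\eta>0$ that satisfy (2.1) and (2.3). Almost surely each $T_i$, $i\ge1$, accumulates at $0$ and $\infty$ and nowhere else. Therefore $x,s>0$ on $\mathcal Q$, and near any point of $\mathcal Q$ all but finitely many inequalities are strict. So $\mathcal Q$ is a locally finite polyhedron in an affine space of dimension $n+2$.

A point of $\mathcal Q$ with $\eta\le1$ is called *complementary* if every group contains a tight inequality. At such a point

$$\nu=\nu(\eta):=2t_0\eta-t_0^2,$$

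where $t_0\in T_0$ satisfies $\frac34t_0\le\eta\le\frac32t_0$. The function $\nu(\eta)$ is continuous and increasing, $\frac89\eta^2\le\nu(\eta)\le\eta^2$, and $\nu(2^{-k})=4^{-k}$.

Suppose that $x_i,s_i>0$ and $x_i/t_i+t_is_i=2\eta$. Define

$$\varphi_i:=\frac12\log\frac{x_i}{t_i^2s_i}.$$

Then

$$\frac{x_i}{t_i}-t_is_i=2\eta\tanh\varphi_i,\qquad x_is_i=\frac{\eta^2}{\cosh^2\varphi_i}\le\eta^2, \tag{2.4}$$

and for every $t>0$,

$$\frac{x_i}t+ts_i-2\eta=\frac{s_i}t\,(t-t_i)\bigl(t-t_i\exp(2\varphi_i)\bigr). \tag{2.5}$$

So at most two inequalities of a group are tight. The violated ones are those with $\log t$ strictly between $\log t_i$ and $\log t_i+2\varphi_i$.

LEMMA 2.2. *For any sets $T_1,\dots,T_n$ and any $\eta$, there is at most one complementary point.*

*Proof.* Two such points have the same $\nu$, so their difference $(u,v)$ lies in $\mathcal N$. Suppose that $u_iv_i\ge0$ and $(u_i,v_i)\ne0$. Then one of the two pairs $(x_i,s_i)$ dominates the other, and an inequality that is tight at the larger pair is violated at the smaller one. Hence for each $i$ either $u_iv_i<0$ or $u_i=v_i=0$. Now (2.2) gives $u=v=0$. Finally, $y$ is determined by $x$, $s$ and $\nu$. $\square$

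**2.3. An iteration of the algorithm.** A *basis* is a choice of one element $t_i\in T_i$ for each $0\le i\le n$. With $t=(t_1,\dots,t_n)$, its *basic solution* at $\eta$ is given by (2.1) and

$$\nu=2t_0\eta-t_0^2,\qquad \frac xt+ts=2\eta e. \tag{2.6}$$

This system is nonsingular for every $t>0$. Indeed, if $(u,v)\in\mathcal N$ and $u/t+tv=0$, then $uv=-t^2v^2\le0$, so $u=v=0$ by (2.2). Thus the basic solution is an affine function of $\eta$.

The second equation in (2.6) is the linearization of $xs=\eta^2e$ at $(\eta t,\eta/t)$. A basic solution is therefore the result of one full Newton step from a perfectly centered infeasible point. Such points also underlie log-domain IPMs [17].

In an iteration we decrease $\eta$ until a nonbasic inequality is about to be violated. This inequality enters the basis, and the old basic inequality of the same group leaves it. By (2.5), only the neighbors of $t_i$ in $T_i$ have to be examined in the ratio test.

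**2.4. The algorithm.** Figure 2.1 summarizes the method.

> **Input:** an integer $K\ge1$.
>
> **begin**
>
> $\quad\eta:=1$; $\;t_0:=t_1:=\dots:=t_n:=1$;
>
> $\quad$**while** $\eta>2^{-K}$ **do**
>
> $\qquad$ratio test: decrease $\eta$ to the least value $\ge2^{-K}$ at which the basic solution lies in $\mathcal Q$;
>
> $\qquad$pivot: if $\eta>2^{-K}$, make the blocking inequality the basic one of its group;
>
> $\quad$return the basic solution
>
> **end**

FIG. 2.1. *The pivoting algorithm.*

LEMMA 2.3. *Almost surely the blocking inequality is unique in each iteration, $\eta$ decreases strictly, and the algorithm terminates. It traverses the complementary points for all $\eta\in I:=[2^{-K},1]$.*

*Proof.* By Lemma A.1 we may assume that no complementary point has more than $n+2$ tight inequalities. This gives uniqueness. At the start only the basic inequalities are tight, so the first step has positive length.

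After a pivot at $\bar\eta$, the only tight nonbasic inequality is the one that has just left. We show that it becomes strict as $\eta$ decreases. This is clear in group 0, so let the pivot be in group $j\ge1$. Let $\sigma$ and $\tilde\sigma$ be the slacks of the leaving and the entering inequality. Keeping the other basic inequalities tight defines a plane with coordinates $(\sigma,\eta)$, on which

$$\tilde\sigma=\alpha_1\sigma+\alpha_2(\eta-\bar\eta).$$

Since the entering inequality was blocking, $\alpha_2>0$.

Let $(u,v)\in\mathcal N$ be the direction in this plane that fixes $\eta$ and increases $\sigma$ by 1. Then $u_iv_i\le0$ for $i\ne j$, so $u_jv_j\ge0$ by (2.2). Since $u_j/t_j+t_jv_j=1$, the numbers $u_j,v_j$ are nonnegative and not both zero. Hence $\alpha_1>0$. So $\tilde\sigma=0$ and $\eta<\bar\eta$ imply $\sigma>0$, as claimed.

Each basis is feasible on an interval of values of $\eta$ and is left at the lower end of it. Therefore no basis recurs. By Lemma 2.1 and (2.4), $x$ and $s$ are bounded on the complementary points with $\eta\in I$. One inequality (2.3) with small $t$ and one with large $t$ then bound $x_i$ and $s_i$ away from zero. As $x_i/(2\eta)\le t_i\le2\eta/s_i$, only finitely many bases can occur. $\square$

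The pivots take place at vertices of $\mathcal Q$, and consecutive vertices are joined by edges. A pivot changes one row of the system (2.1), (2.6). Its inverse can thus be updated in $O(n^2)$ operations, after an initial inversion that costs $O(n^3)$.

**3. Analysis of the algorithm.** Let $N$ be the number of pivots. We regard $x,s,t,t_0$ and $\varphi$ as functions of $\eta\in I$, and a prime denotes differentiation between pivots. The functions $x$ and $s$ are continuous and piecewise affine. Define the scaled direction

$$d:=\frac12\Bigl(\frac{x'}t-ts'\Bigr).$$

Differentiation of (2.6) gives

$$\frac{x'}t=e+d,\qquad ts'=e-d,\qquad x's'=e-d^2. \tag{3.1}$$

For $\tau\in T_0$ we have $t_0=\tau/2$ on $(\tau/2,3\tau/4)$ and $t_0=\tau$ on $(3\tau/4,\tau)$. Hence

$$\int_I\frac{d\eta}{t_0}=\frac{3K}4,\qquad\int_I\frac{t_0}{\eta^2}\,d\eta=\frac{2K}3. \tag{3.2}$$

**3.1. Upper bound for $\mathbf E\,N$.** We first reduce the analysis to an estimate of

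$$W:=\mathbf E\int_I\frac{\|d\|^2}{t_0}\,d\eta.$$

LEMMA 3.1. *One has $\mathbf E\,N\le\frac94nK+\sqrt{42\,nKW}$.*

*Proof.* There are $K$ pivots in group 0. So Lemma A.2(ii) gives

$$\mathbf E\,N\le K+6\sum_{j=1}^n\mathbf E\int_I|\varphi_j'|\,d\eta.$$

Differentiating the first identity in (2.4) gives $d_j=\tanh\varphi_j+\eta\varphi_j'/\cosh^2\varphi_j$. Thus

$$\eta|\varphi_j'|\le|d_j|\cosh^2\varphi_j+\tfrac12\sinh2|\varphi_j|. \tag{3.3}$$

Put $Z=\exp(2|\varphi_j|)\ge1$. By Lemma A.2(i), $\mathbf EZ\le\frac32$ and $\mathbf EZ^2\le3$ for almost every $\eta$. We have $\cosh^2\varphi_j\le\frac12(1+Z)$. Since $w-w^3\le\frac25$ on $[0,1]$, we also have $\frac12\sinh2|\varphi_j|=\frac14(Z-Z^{-1})\le\frac1{10}Z^2$. Consequently

$$\mathbf E\cosh^4\varphi_j\le\frac74,\qquad\mathbf E\,\tfrac12\sinh2|\varphi_j|\le\frac3{10}.$$

The second term in (3.3) therefore contributes at most $6\cdot\frac3{10}nK\log2\le\frac54nK$ to $\mathbf E\,N$. By the Cauchy–Schwarz inequality and (3.2), the first term contributes at most

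$$6\Bigl(\int_I\frac{t_0}{\eta^2}\sum_{j=1}^n\mathbf E\cosh^4\varphi_j\,d\eta\Bigr)^{1/2}W^{1/2}\le6\sqrt{\frac{7n}4\cdot\frac{2K}3\,W}=\sqrt{42\,nKW}.$$

Adding $K\le nK$ completes the proof. $\square$

**3.2. Upper bound for $W$.** A linear pivot bound requires $\|d\|$ to be of order $\sqrt n$ on average. The estimates in [18] bound the corresponding quantity only by $O(n)$, and Gu and Roos [7] showed that the underlying bound on the size of the iterates is sharp. We avoid pointwise estimates by showing that the excess of $\|d\|^2$ over $n$, divided by $t_0$, is at most a total derivative.

LEMMA 3.2. *Under (M), $W\le\frac34nK+2S$. Under (S), $W\le\frac34(1+4\kappa)nK$.*

*Proof.* We prove the bounds for every run. By (3.1), $\|d\|^2=n-x'^Ts'$.

Under (S) we have $s'=Mx'$ and $x_i's_i'\le1$. Hence $x'^Ts'\ge-4\kappa n$, and the claim follows from (3.2).

Under (M), put $p=e-x^*$, $q=e-s^*$ and $\Phi=q^Tx+p^Ts$. By (2.1), $(x-x^*-\nu p,\ s-s^*-\nu q)\in\mathcal N$. Its derivative also lies in $\mathcal N$, so

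$$0\le(x'-\nu'p)^T(s'-\nu'q)=x'^Ts'-\nu'\Phi'+(\nu')^2p^Tq.$$

Since $\nu'=2t_0$, it follows that

$$\frac{\|d\|^2}{t_0}\le\frac n{t_0}-2\Phi'+2\nu'p^Tq.$$

With $\nu=4^{-K}$, integration over $I$ yields

$$\int_I\frac{\|d\|^2}{t_0}\,d\eta\le\frac34nK+2\left[\Phi(2^{-K})-\Phi(1)+(1-\nu)p^Tq\right].$$

Here $\Phi(1)=2n-S$ and $p^Tq=n-S$. At $\eta=2^{-K}$ we have $x^Ts\le n\nu$. Since $p,q\le e$, Lemma 2.1 gives

$$\Phi(2^{-K})\le e^T(x+s)\le n+(1-\nu)S+\nu n.$$

After substitution, the expression in brackets is at most $S$. $\square$

**3.3. Complexity analysis.** We now return to a general $\zeta$.

THEOREM 3.3. *Under (M) or (S), the algorithm almost surely ends at a triple $(x,y,s)$ with $x,s>0$, $xs\le4^{-K}\zeta^2e$, and residuals $4^{-K}r_b^0$ and $4^{-K}r_c^0$. The number of pivots satisfies*

$$\mathbf E\,N\le8\Bigl(nK+\frac{\|x^*+s^*\|_1}\zeta\Bigr)\quad\text{under (M)},\qquad\mathbf E\,N\le8nK\sqrt{1+4\kappa}\quad\text{under (S)}.$$

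*Proof.* The first statement follows from Lemma 2.3 and (2.4). Under (M), Lemma 3.2 gives

$$\sqrt{42\,nKW}\le\sqrt{31.5\,nK\bigl(nK+\tfrac83S\bigr)}\le5.62\bigl(nK+\tfrac43S\bigr).$$

Under (S) the same quantity is at most $5.62\,nK\sqrt{1+4\kappa}$. Now apply Lemma 3.1. $\square$

In particular, suppose that (M) holds and $\|x^*+s^*\|_\infty\le\zeta$. Let $0<\varepsilon<n\zeta^2$. Then the gap and the residual norms are at most $\varepsilon$ after an expected number of at most

$$8n\left(2+\log_4\frac{\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}\varepsilon\right)$$

pivots. For LO, [18, Theorem 3.7] bounds the number of Newton steps by $8n$ times the natural logarithm of the same ratio.

The usual rounding argument gives an exact solution.

COROLLARY 3.4. *Let (M) hold with integer data. Let $\Delta$ be an integer bounding the absolute values of the subdeterminants of the augmented matrix of the linear equations in (C). Then the algorithm, followed by at most $n+1$ elimination pivots, solves (C) exactly in $O(n\log(2n\Delta))$ expected pivots and $O(n^3\log(2n\Delta))$ expected arithmetic operations.*

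*Proof.* The solution set of (C) is a union of faces of the pointed polyhedron defined by its linear constraints. So it contains a vertex, whose entries are at most $\Delta$ by Cramer's rule. Take $\zeta=\Delta$, so that $S\le n$, and take the least $K$ with $2^K>6n^2\Delta^3$.

Let $\mathcal P$ be the polyhedron of all $(x,y,s,\nu)$ that satisfy (2.1), for the unscaled data, and $x,s,\nu\ge0$. It is pointed and has dimension at most $n+1$. The column of $\nu$ is the right-hand side minus $\zeta$ times a sum of $2n$ other columns. Hence the subdeterminants of the coefficient matrix are at most $(1+2n\zeta)\Delta\le3n\Delta^2$.

For each $i$, select whichever of $x_i,s_i$ is smaller at the final point. Let $f$ be the sum of $\nu$ and the selected variables. Then $f\ge0$ on $\mathcal P$, and at the final point

$$f\le2n\Delta\,2^{-K}<\frac1{3n\Delta^2}.$$

Standard purification reaches a vertex of $\mathcal P$ in at most $n+1$ elimination steps without increasing $f$. Nonzero coordinates of a vertex have absolute value at least $1/(3n\Delta^2)$. So $f=0$ at this vertex, which therefore solves (C). $\square$

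**4. Lower bound.** Consider first $m=0$, $M=0$, $c=e$ and $\zeta=1$, which we call the *trivial problem*. Its complementary points have $s=e$ and

$$x_i=\eta^2-\min_{t\in T_i}(\eta-t)^2.$$

So every $t\in T_i\cap(2^{-K},1)$ enters the basis, and $\mathbf E\,N\ge3nK\log2$. The order of the bound in Theorem 3.3 under (M) is thus exact for our choice of the sets $T_i$ when $S\le n$.

Sparser sets would help on this problem. We show that they fail on others, by placing a folding construction of Klee–Minty type (compare [16]) in a gap between the tangents.

THEOREM 4.1. *Let $T_1,\dots,T_n$ be random subsets of $(0,\infty)$, with any joint distribution, each containing 1 and accumulating exactly at $0$ and $\infty$. Put $k=1+\lceil\log_2K\rceil$. There is a problem satisfying (M), with $m=0$, $\zeta=1$ and $S\le n$, on which following the complementary points from $\eta=1$ to $\eta=2^{-K}$ takes at least*

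$$\frac12\left\lfloor\frac n{k+1}\right\rfloor\left\lfloor\frac K{4k+10}\right\rfloor$$

*expected pivots.*

*Proof.* Put $w=\lfloor K/(4k+10)\rfloor$ and $\delta=2^{-2k-5}$. The $w$ intervals $(\tau\delta,\tau/\delta)$ with $\tau=\delta,\delta^3,\dots,\delta^{2w-1}$ are disjoint and lie in $(2^{-K},1)$.

We take $M$ block diagonal, with $\lfloor n/(k+1)\rfloor$ blocks of size $k+1$, and use the trivial problem for the remaining coordinates. It suffices to force $w/2$ expected pivots in each block. Number the coordinates of a block $1,\dots,k+1$. If each of the intervals meets $T_1\cup\dots\cup T_{k+1}$ with probability at least $\frac12$, the trivial problem does this. Otherwise fix $\tau$ such that its interval misses this union with probability greater than $\frac12$.

Let $f_i=\frac12 4^{-i}$, $h_1=-2$, and $h_i=-\frac32$ for $2\le i\le k$. Define a matrix $\hat M$ and a vector $c$ by requiring that, for every scalar $\gamma$, the relation $v=\hat Mu+\gamma c$ be equivalent to

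$$v_i-u_i=\tfrac12(v_{i-1}+u_{i-1})+h_iu_{k+1}-\gamma f_i\quad(1\le i\le k),\qquad v_{k+1}=2ku_{k+1}+\gamma k, \tag{4.1}$$

where $u_0=v_0=0$. The block of $M$ is $\hat M/\tau^2$.

To check monotonicity, take $\gamma=0$ and put $P=\sum_{i\le k}(u_i+v_i)^2$. Then

$$4\sum_{i\le k}u_iv_i=P-\sum_{i\le k}(v_i-u_i)^2\ge P-\tfrac12P-2\|h\|^2u_{k+1}^2\ge-8ku_{k+1}^2.$$

Hence $u^T\hat Mu\ge0$.

Put $X=x/\tau^2$, $\lambda=\nu/\tau^2$ and $z=s-X$. On this block, (2.1) is (4.1) with $u=X-\lambda e$, $v=s-\nu e$ and $\gamma=1-\nu$. For $\nu=0$ it has the complementary solution given by $z_1=-f_1$, $z_i=f_i$ for $2\le i\le k$, and $z_{k+1}=k$. So the block contributes at most $k+1$ to $S$.

Now suppose that the interval is missed, and consider a complementary point with $\lambda\le\frac14$. Then $\eta\le\tau/2$ and $\nu\le\delta$. Since $x_i\le2\eta t_i$ and $s_i\le2\eta/t_i$, each coordinate of the block satisfies

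$$t_i\le\tau\delta\ \text{ and }\ X_i\le\delta,\qquad\text{or}\qquad t_i\ge\tau/\delta\ \text{ and }\ s_i\le\delta. \tag{4.2}$$

The last equation of (4.1) gives $s_{k+1}\ge k/4>\delta$, so $X_{k+1}\le\delta$. Also $|z_i|\le s_i+X_i\le|z_i|+2\delta$. The other equations of (4.1) therefore give

$$|z_1-(\lambda-f_1)|\le5\delta,\qquad\bigl|z_i-(\tfrac12|z_{i-1}|-f_i)\bigr|\le5\delta\quad(2\le i\le k).$$

Let $G$ be the $(k-1)$-fold iterate of the map $\xi\mapsto2|\xi|-1$. Earlier errors are halved at each stage of the recursion, so

$$|z_k-f_k\,G(8\lambda-1)|\le10\delta.$$

At the points $\lambda=j2^{-k-1}$, $1\le j\le2^{k-1}$, the values $G(8\lambda-1)$ alternate between $1$ and $-1$. All these points are passed, because $\tau^22^{-k-1}\ge4^{-K}$. Since $f_k=16\delta$, we have alternately $s_k>\delta$ and $X_k>\delta$. By (4.2), $t_k$ changes at least $2^{k-1}-1\ge K-1\ge w$ times. This happens with probability greater than $\frac12$, which proves the theorem. $\square$

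**5. Concluding remarks.** Random tangents turn the infeasible central path into an edge path with linearly many vertices per digit, in expectation. The results do not give a polynomial pivot rule on the original feasible region, and the bounds are not strongly polynomial. Operations are counted in exact real arithmetic with continuous random numbers.

The count $O(n^3)$ per digit equals that of the classical IPMs with partial updating [6, 12, 20]. Methods based on fast matrix multiplication are asymptotically faster for LO [21], and Newton methods for $P_*(\kappa)$ problems are studied in [11, 15]. What is new here is the number of pivots. We leave open whether the factor $\log^2K$ between Theorems 3.3 and 4.1 can be removed.

**Appendix A. Counting the vertices.** We use logarithms $a_i=\log t_i$. For $a\in\mathbf R^n$ and $0<\eta\le1$, consider the solution of (2.1) and (2.6) with $t=\exp(a)$ and $\nu=\nu(\eta)$. It does not depend on the random sets. Where $x,s>0$, it defines $\varphi_j(a,\eta)$ and

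$$\bar a_j(a,\eta):=a_j+2\varphi_j(a,\eta).$$

These functions are continuous and piecewise smooth in $\eta$. By (2.5), a second tight inequality in group $j$ must have $\log t=\bar a_j(a,\eta)$.

We allow the processes $\Pi_i$ to have arbitrary intensities $\beta_i>0$, and put

$$\Lambda_\beta=\bigotimes_{i=1}^n(\delta_0+\beta_i\,da_i),$$

where $\delta_0$ is the unit mass at 0. The multivariate Mecke equation [13, Theorem 4.4] gives, for measurable $f\ge0$,

$$\mathbf E\sum_af(a,\Pi\setminus a)=\int\mathbf E\,f(a,\Pi)\,\Lambda_\beta(da). \tag{A.1}$$

The sum is over all $a$ with $a_i\in\{0\}\cup\Pi_i$, and $\Pi\setminus a$ denotes the processes with the chosen points deleted. The formula remains valid if we also sum over further distinct points $\alpha\in\Pi_j$ and delete them. Each such point adds an integration with respect to $\beta_j\,d\alpha$ on the right.

LEMMA A.1. *Almost surely no complementary point has more than $n+2$ tight inequalities.*

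*Proof.* Otherwise two groups each have two tight inequalities. In such a group $j\ge1$, at least one of the two comes from a point $\alpha\in\Pi_j$. Put the other one into $a$.

If the two groups are $j,l\ge1$, the pair of extra points lies on the curve $\eta\mapsto(\bar a_j(a,\eta),\bar a_l(a,\eta))$. For fixed $a$, this is a null set in $\mathbf R^2$. If one of the groups is group 0, then $\eta$ lies in a fixed countable set, and for fixed $a$ so does $\alpha$. In both cases the Mecke equation shows that the expected number of such configurations is zero. $\square$

LEMMA A.2. *Let $1\le j\le n$, and let $N_j$ be the number of pivots of the algorithm in group $j$.*

(i) *For $0\le\gamma<3$ and almost every $\eta\in I$, one has $\mathbf E\exp(2\gamma|\varphi_j|)\le3/(3-\gamma)$.*

(ii) *One has $\mathbf E\,N_j\le6\,\mathbf E\int_I|\varphi_j'|\,d\eta$.*

*Proof.* Call $a$ *admissible* at $\eta$ if its solution has $x,s>0$ and, in each group $i\ge1$, all inequalities with $\log t\ne a_i$ are strict. By (2.5), a fixed $a$ is admissible with probability

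$$F_\beta(a,\eta)=\chi(a,\eta)\exp\Bigl(-2\sum_{i=1}^n\beta_i|\varphi_i(a,\eta)|\Bigr).$$

Here $\chi$ is the indicator that $x,s>0$ and that the inequality $t=1$ is strict in every group $i\ge1$ with $a_i\ne0$. It does not depend on $\beta$, and $F_\beta=0$ where $\chi=0$.

By Lemma 2.2, at most one term in the sum in (A.1) is admissible at a given $\eta$. Therefore

$$\int F_\beta(a,\eta)\,\Lambda_\beta(da)\le1\qquad\text{for all }\beta>0. \tag{A.2}$$

We omit the subscript when all $\beta_i$ equal 3. By Lemma 2.3, the basis in use is the admissible one for all but finitely many $\eta\in I$. Fubini's theorem and (A.1) show that, for almost every $\eta$, the vector $a$ in use has the distribution

$$F(a,\eta)\,\Lambda(da). \tag{A.3}$$

To prove (i), take $\beta_j=3-\gamma$ and $\beta_i=3$ for $i\ne j$. Then $\exp(2\gamma|\varphi_j|)F=F_\beta$ and $\Lambda\le\frac3{3-\gamma}\Lambda_\beta$. So (i) follows from (A.2) and (A.3).

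To prove (ii), consider a pivot in group $j$ at $\eta$. Of the entering and the leaving inequality, at least one comes from a point $\alpha\in\Pi_j$. Form $a$ from the other one and the basic inequalities of the remaining groups. Then $\alpha=\bar a_j(a,\eta)$. By Lemma A.1, $a$ is admissible at $\eta$ once $\alpha$ is deleted. Different pivots give different triples $(a,\alpha,\eta)$. Hence the Mecke equation yields

$$\mathbf E\,N_j\le3\int\!\!\int_{\mathbf R}\ \sum_{\eta\in I:\ \bar a_j(a,\eta)=\alpha}F(a,\eta)\;d\alpha\;\Lambda(da).$$

By the one-dimensional area formula, the inner integral equals

$$\int_IF(a,\eta)\,|\partial_\eta\bar a_j(a,\eta)|\,d\eta=2\int_IF(a,\eta)\,|\partial_\eta\varphi_j(a,\eta)|\,d\eta.$$

Exchanging the order of integration and using (A.3) gives (ii). $\square$
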